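# Fading Flowers and Stale Bread: Revenue Guarantees for Gradually Decaying Goods

Claude

*Autonomous unpublished manuscript*

**Abstract.** A monopolist announces prices in advance for a good that buyers can store at a linear cost. A stored unit loses value along a decay curve. We ask what fraction of her no-storage revenue she can keep, whatever the demand. Ashari Ghomi, Borodin and Lev [1] studied curves with one drop, left multi-step curves open, and hypothesized a linear relation between retained value and profit.

We show that the guarantee is governed by the largest geometric mean of the curve's slopes along certain sequences of age intervals. This determines it up to a factor polynomial in the number $\kappa$ of peaks of the daily loss, and so up to a constant for each fixed $\kappa$. The result covers every curve with a fixed number of steps, where the relation is not linear, as well as gradual decay. If sales may start before demand does, the lower bound holds for all curves with an absolute constant. Finally, we show that the upper bound must lose a power of $\kappa$.

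## 1 Introduction

A seller whose demand changes from day to day would like to charge each day's monopoly price. Storage limits her, because a buyer with a high value on Friday can take advantage of a discount meant for Monday's buyers. Spoilage gives some of her power back, since Monday's good is worth less by Friday.

Ashari Ghomi, Borodin and Lev [1] measured this effect against $M$, the revenue available when nothing can be stored. They showed that a good which expires after $d$ days guarantees $M/d$, and that this is tight. Most goods do not lose their value all at once, however. Their paper ends by asking about goods that decline in several steps, and points out that its one-step arguments cannot be nested.

In this work we answer that question, up to constant factors, for all curves whose daily loss has a bounded number of peaks. Call a sequence of age intervals a *ladder* if each interval is at least as long as the largest age in the previous one, and the last starts at age 1. Let $\lambda$ be the supremum, over ladders, of the geometric mean of the average daily losses on the intervals.

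Let $\gamma$ be the fraction of $M$ that the seller can guarantee when sales may open before demand begins. Let $\rho$ be the guarantee when they open together, as in [1]. For a curve with at most $\kappa$ peaks we prove

$$\frac{\lambda}{C}\le\gamma\le C\kappa^2\lambda,\qquad \frac{\lambda_*}{C\kappa}\le\rho\le C\kappa^2\lambda_* .$$

Here $C$ is an absolute constant, and $\lambda_*$ is a variant of $\lambda$ that accounts for the opening of the market.

Ladders appear because the seller can make buyers store on purpose. When monopoly prices rise, she sells each day's units so early that anything bought earlier would be past a steep part of the curve. Where this fails, prices contain long falling subsequences, which she can exploit at a longer time scale. A ladder chains these alternatives together.

Section 4 proves the bounds. Section 5 gives closed forms for single-peaked and multi-step curves, and shows that ladders of every length are needed. Section 6 shows that the factor $\kappa^2$ cannot be reduced below order $\kappa^{1/16}$.

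## 2 Related Work

Dudine, Hendel and Lizzeri [6] studied commitment in a storable-good monopoly. Berbeglia, Rayaprolu and Vetta [2] treated indivisible goods that never decay. They showed that, with linear storage costs, some optimal pre-announced prices induce no storage.

The closest work is [1]. We use its model and benchmark, its device of closing the market before a sale, and its use of geometrically separated values in hard instances. We know of no earlier characterization of the guarantee for multi-step or gradual decay.

Besbes and Lobel [3] studied a steady stream of customers who differ in their willingness to wait, and related that model to stockpiling. Chawla et al. [4] studied the pricing of items ordered by quality. These papers concern the structure and computation of optimal prices, while our question is a worst case over time-varying demand.

Our combinatorial starting point is the Erdős–Szekeres theorem [7], with Seidenberg's labelling proof [9]. Tidor, Wang and Yang [10] give a weighted version and discuss lexicographic extremal examples, of which our hard sequences are a case. We combine time scales by random activation followed by deletion of conflicts, a standard form of contention resolution [5].

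## 3 Model

A seller with unlimited supply announces a price $p_s\in[0,\infty]$ for every day $s$. A day with price $\infty$ is *closed*. Each day $t=1,\dots,T$ has finitely many units of demand, with values $v(1,t)\ge v(2,t)\ge\cdots$ known to the seller.

A *decay curve* is a non-increasing function $r:\{1,2,\dots\}\to[0,1]$ with $r(1)=1$. A unit of value $v$ for day $t$, bought on day $s\le t$, gives utility

$$v\,r(t-s+1)-p_s-c(t-s),$$

where $c\ge0$ is the storage cost. Not buying gives utility 0. Each unit takes a best option, and ties may be broken in any way.

This is the multi-buyer setting of [1]. It also covers their single-buyer setting. That buyer matches the freshest goods to the highest marginal values, which is the best matching, so his optimal plans are optimal unit by unit.

Let $M_t=\max_i i\,v(i,t)$, let $P_t$ be a price $v(i,t)$ attaining it, and let $M=\sum_tM_t$. Define $\rho$ as the infimum of the optimal revenue divided by $M$, over all $T$, all valuations and all $c\ge0$, when every day before day 1 is closed. Define $\gamma$ in the same way with *advance sales*, meaning that finitely many days $s\le0$ may be open. Clearly $\rho\le\gamma$.

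The *daily loss* is $\mu(k)=r(k)-r(k+1)$. The curve has *at most $\kappa$ peaks* if the ages can be cut into $\kappa$ intervals, on each of which $\mu$ is first non-decreasing and then non-increasing. A curve with $m$ steps has at most $m$ peaks. Linear and exponential decay have one.

### 3.1 Ladders

A *window* is a nonempty finite interval $W$ of positive integers. Its *loss* is $\mu(W)=\sum_{k\in W}\mu(k)$ and its *slope* is $\bar\mu(W)=\mu(W)/|W|$. We write

$$\alpha=\max_k\mu(k),\qquad \beta=\max_k\bar\mu([1,k]).$$

A *ladder* is a sequence of windows $W_0,\dots,W_n$, with $n\ge0$, such that

$$W_{i-1}\subseteq[1,|W_i|]\quad(1\le i\le n),\qquad \min W_n=1 .$$

The windows before $W_n$ are *inner*. We write $h_i=|W_i|$, and $\sigma_i$ for the slope of $W_i$. The *value* of the ladder is $(\sigma_0\cdots\sigma_n)^{1/(n+1)}$, and $\lambda$ is the supremum of these values.

When the market has just opened, old goods are unavailable, which is as good for the seller as their being worthless. An *initial ladder* therefore has last window $[1,T]$, credited with loss 1 and slope $1/T$, and inner windows in $[1,T-1]$. A *$T$-ladder* is such an initial ladder, or an ordinary ladder inside $[1,T-1]$. Let $\lambda_T$ be the supremum of the values of $T$-ladders, and let

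$$\lambda_*=\inf_T\lambda_T .$$

Finding $\lambda_T$ is a maximum mean cycle problem [8] whose vertices are the window lengths.

The lengths $h_i$ are non-decreasing, so deleting an inner window leaves a ladder. If a ladder has value at least $\theta$, we can thus *prune* it by deleting its inner windows of slope below $\theta$. The value remains at least $\theta$.

**Observation 1.** *A ladder with $n\ge1$, ordinary or initial, has value at most $\max\{\beta,\sqrt{\mu(W_{n-1})\sigma_n}\}$. Consequently every ladder has value at most $\max\{\beta,h_n^{-1/2}\}$, and $\lambda_T\le\max\{\lambda,T^{-1/2}\}$. In particular $\lambda_*\le\lambda$.*

*Proof.* For $i\le n-2$ we have $\sigma_i\le\mu([1,h_{i+1}])/h_i\le\beta h_{i+1}/h_i$. Multiplying gives $\sigma_0\cdots\sigma_n\le\beta^{n-1}\mu(W_{n-1})\sigma_n$. The other claims follow from $\mu(W_{n-1})\le1$, $\sigma_n\le1/h_n$ and $\beta\le\lambda$. ∎

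## 4 General Decay Curves

### 4.1 Selling Along a Ladder

We ignore days with $M_t=0$. Prices *collect a share $x$* from day $t$ if every unit of that day with value at least $P_t$ is bought for at least $xP_t$. If random prices collect an expected share $x$ from every day, then some fixed prices earn at least $xM$.

**Lemma 2.** *Let $W=[k,e]$ and $0<\delta\le\mu(W)$. Suppose that the price on day $t-k+1$ is $\delta P_t/2>c(k-1)$, and that no day in $[t-e+1,t]$ is cheaper. Then the prices collect a share $\delta/2$ from day $t$. Without advance sales, if $k=1$ and $t\le e$, this also holds with $\delta=1$.*

*Proof.* For $v\ge P_t$, buying on day $t-k+1$ gives utility more than $vr(k)-\delta v\ge vr(e+1)\ge0$. Buying on day $t-e$ or earlier gives at most $vr(e+1)$. So the unit is bought in $[t-e+1,t]$. In the last case, buying on day $t$ gives positive utility and no day before $t-e+1$ is open. ∎

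Order the days by $P_t$, breaking ties in a fixed way, and call this the *price order*. A set of days is *increasing* if its time order and price order agree, and *decreasing* if they are opposite. A set with no increasing subset of size above $x$ splits into at most $x$ decreasing sets, and vice versa. To see this, label each day with the size of the largest increasing subset ending there [9].

An *$h$-block* is a set $\{jh+1,\dots,(j+1)h\}$ with $j\in\mathbb Z$. A *batch* in an $h$-block is one of the following:

- a decreasing subset, with the window $W=[1,h]$;
- an increasing subset, with a window $W\subseteq[1,h]$, whose members are at least $|W|$ days apart.

The batch's *yield* $\delta$ is the loss of $W=[k,e]$. Its *zone* is its block together with the preceding block. To *serve* it, post $\delta P_t/2$ on day $t-k+1$ for each member $t$, and close the rest of the zone.

For each member $t$, the interval $[t-e+1,t]$ lies in the zone and contains no cheaper day. In a decreasing batch it contains only the sale days of $t$ and earlier members. In an increasing batch it contains only those of $t$ and later members. Hence Lemma 2 applies whenever $\delta P_t/2>c(k-1)$, and batches with disjoint zones can be served together.

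The next lemma handles the days on which storage is too expensive for this.

**Lemma 3.** *Let $H\ge2$ and let $S$ be a set of days. Suppose that random prices collect an expected share $x$ from every $t\in S$ with $P_t>cH$. Then other random prices collect an expected share $\frac13\min\{x,\,1/(2\lceil\log_2H\rceil)\}$ from every $t\in S$.*

*Proof.* For the days with $P_t\le c$, post $P_t/2$ on each and close all others. Their buyers do not store, so the share is $1/2$. For the days with $c<P_t\le cH$, post the constant price $c2^i$, with $i$ uniform in $\{0,\dots,\lceil\log_2H\rceil-1\}$. The share is at least $1/2$ when $c2^i<P_t\le c2^{i+1}$. Mix these two schemes and the given one uniformly. ∎

Given a ladder, call day $t$ *eligible* if both of the following hold:

- advance sales are allowed, or every inner window starts at an age at most $t$;
- if the ladder is initial, there are no advance sales and $t\le h_n$.

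**Proposition 4.** *Suppose that the value of a ladder and the slopes of its inner windows are all at least $\theta>0$. Then random prices collect an expected share $\theta/4320$ from every eligible day.*

*Proof.* If $\beta\ge\theta$, replace the ladder by an ordinary one-window ladder of value $\beta$. Every day is then eligible, and the construction below makes no early sales. Otherwise $h_n\le\theta^{-2}$ by Observation 1.

Every window has loss at least $\theta$. For the last window, this is because it contains $W_{n-1}$, or because $n=0$. So in both cases the storage condition of Lemma 2 holds when $P_t>cH$, where $H=2\theta^{-3}$. Since $\lceil\log_2H\rceil\le4/\theta$, Lemma 3 reduces our task to collecting $\theta/1440$ from the eligible days with $P_t>cH$. We consider only those days.

*Levels.* For each $i=0,\dots,n$, split the days of each $h_i$-block into *chains* by repeatedly removing a largest increasing subset. Let $a_i(t)$ be the size of the chain containing $t$. For any $x$, the days of a block with $a_i\le x$ contain no increasing set of size above $x$.

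Choose $U$ uniformly from $\{0,\dots,n\}$ and put

$$x_i=2^{U-i}\,h_i\prod_{j<i}\frac{\theta}{\sigma_j}.$$

Then $a_0(t)\le h_0\le x_0$. The *level* of $t$ is the least $i\ge1$ with $a_i(t)>x_i$, or $n+1$ if there is none. Level $i$ uses $h_i$-blocks, where $h_{n+1}=h_n$.

We now split each level into batches. The *load* of a block at a level is the sum of $1/\delta$ over its batches.

*Levels $i\le n$.* Take a chain of size above $x_i$ in an $h_i$-block. Its level-$i$ days are increasing and have $a_{i-1}\le x_{i-1}$. So at most $2\lfloor x_{i-1}\rfloor$ of them lie in any $h_{i-1}$ consecutive days. If there are any, deal them cyclically into $2\lfloor x_{i-1}\rfloor$ sets. Each set has gaps at least $h_{i-1}$, so it is a batch with window $W_{i-1}$.

If the block has $z$ chains of size above $x_i$, its load is at most

$$\frac{2x_{i-1}z}{\sigma_{i-1}h_{i-1}}=\frac{4x_iz}{\theta h_i}.$$

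The chains do not depend on $U$, while $x_i$ doubles when $U$ increases by one. A chain of size $a$ therefore contributes at most $2a$ to $\sum_Ux_iz$, and this sum is at most $2h_i$. The expected load of the block is at most $8/((n+1)\theta)$.

*Level $n+1$.* The days of this level in an $h_n$-block split into at most $x_n$ decreasing sets. These are batches with window $W_n$, and their load is at most

$$\frac{x_n}{\sigma_nh_n}=\frac{2^{U-n}\theta^n}{\sigma_0\cdots\sigma_n}\le\frac1\theta .$$

*Choosing batches.* Given $U$, activate each batch independently with probability $\theta/(180\delta)$. Serve an active batch if its zone meets the zone of no other active batch of the same or a higher level. The served batches have disjoint zones, and eligibility ensures that their sale days are available.

Fix a day $t$. At each level take the block containing $t$ and the two blocks on each side, and let $X$ be the total load of all these blocks. They contain every batch that can prevent the batch of $t$ from being served. The bounds above give $\mathbb E X\le45/\theta$, so $X\le90/\theta$ with probability at least $1/2$.

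For such a value of $U$, a union bound shows that the batch of $t$, if active, is served with probability at least $1/2$. The expected share is therefore at least

$$\frac12\cdot\frac{\theta}{180\delta}\cdot\frac12\cdot\frac\delta2=\frac{\theta}{1440}.\qquad∎$$

The random shift $U$ is what keeps the constant independent of the length of the ladder.

**Theorem 5.** *There is an absolute constant $C$ such that every curve has $\gamma\ge\lambda/C$. If $\lambda_*>0$, then $\rho\ge\lambda_*/(C\log(2/\lambda_*))$. If the curve has at most $\kappa$ peaks, then also $\rho\ge\lambda_*/(C\kappa)$.*

*Proof.* For the first claim, take any positive $\theta<\lambda$, prune a ladder of value at least $\theta$, and apply Proposition 4.

For the others, let $\theta=\lambda_*/2>0$. If $\beta\ge\theta/2$, a one-window ladder suffices, so assume $\beta<\theta/2$. Call an age *steep* if $\mu(k)\ge\theta$. Let $b(T)$ be the last steep age below $T$, or 1 if there is none.

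For each $T$, prune a $T$-ladder of value at least $\theta$. Each remaining inner window contains a steep age, so it starts no later than $b(T)$. If the ladder is initial, lengthen its last window to $[1,2T]$, which leaves value at least $\theta/2$. Proposition 4 now collects an expected share $\Omega(\theta)$ from every day in $[b(T),2T]$. If $T>\theta^{-2}$, the ladder is ordinary by Observation 1, and all days from $b(T)$ on are covered.

Taking $T=1,2,4,\dots$, up to the first power of two above $\theta^{-2}$, covers every day. Mixing these schemes uniformly gives the logarithmic bound.

With $\kappa$ peaks, the steep ages form at most $\kappa$ maximal intervals $[a_j,b_j]$. Each has $b_j<2a_j$, since otherwise $\bar\mu([1,2a_j])\ge\theta/2$. So the choices $T=a_j$, together with one sufficiently large $T$, cover every day. Mix these at most $\kappa+1$ schemes. ∎

### 4.2 Matching Instances

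We now show that, when there are few peaks, no pricing method does substantially better.

**Theorem 6.** *If the curve has at most $\kappa$ peaks, then $\gamma\le249\kappa^2\lambda$ and $\rho\le498\kappa^2\lambda_*$. The instances proving this have $c=0$.*

*Proof.* Let $T$ be a power of two and $\Lambda=\lambda_T$. We will show that

$$\rho\le249\kappa^2\Lambda,\qquad \gamma\le249\kappa^2\Lambda+\sum_{k\ge T}\mu(k).\tag{1}$$

This suffices. For $\gamma$, let $T\to\infty$ and use Observation 1. For $\rho$, note that $\lambda_T\le2\lambda_{T'}$ whenever $T\le T'<2T$, by lengthening the last window of an initial ladder.

The case $T=1$ is trivial. For $T\ge2$, let $\nu$ equal $\mu$ on $[1,T-1]$ and 0 elsewhere.

*A potential.* Let $G(L)$ be the supremum of $\prod_i(\bar\mu(W_i)/\Lambda)$ over sequences of windows in $[1,\min\{L,T-1\}]$ with $W_{i-1}\subseteq[1,|W_i|]$. The empty sequence is allowed, so $G\ge1$. Also $G$ is non-decreasing. Appending a last window gives a $T$-ladder, and hence

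$$G(T)\le\Lambda T,\qquad G(L)\,\nu([1,L])\le\Lambda L\quad\text{for all }L.\tag{2}$$

Appending a window $W\subseteq[1,\min\{L,T-1\}]$ gives

$$G(|W|)\,\bar\mu(W)\le\Lambda\,G(L).\tag{3}$$

Finally, $G(L)\le L$. Indeed, by (2) each factor $\bar\mu(W_i)/\Lambda$ is at most $|W_{i+1}|/|W_i|$, reading $L$ for the length after the last window.

Cut $[1,T-1]$ into at most $\kappa$ parts on which $\mu$ rises and then falls. Let $k_j$ maximize $\mu$ on part $j$. Let $L_j$ be the smaller of $T$ and the least power of two above $2k_j$, and let $D_j$ be $G(L_j)$ rounded down to a power of two. Put $L_0=D_0=1$ and

$$D(w)=\max_{i\ge0}D_i\min\{1,w/L_i\}.$$

Then $D$ is non-decreasing, $D(w)/w$ is non-increasing, and $D(1)=1$. On powers of two, $D$ takes powers of two as values, so $D(2L)$ is $D(L)$ or $2D(L)$. Applying (2) at $\max\{L,L_i\}$ gives

$$D(T)\le\Lambda T,\qquad D(L)\,\nu([1,L])\le\Lambda L.\tag{4}$$

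*The instance.* Write $t-1$ in binary. For each $2^a<T$, flip the bit of weight $2^a$ exactly when $D(2^{a+1})=2D(2^a)$. Call the result $\pi(t)$. For a large integer $K$, give day $t$ exactly $K^{T-1-\pi(t)}$ units of value $K^{\pi(t)}$. All the $M_t$ are equal, and the price order is the order of $\pi$.

Two days form a decreasing pair exactly when their highest differing bit is flipped. For powers of two $h\le b\le T$, this gives two facts:

- **(A)** A decreasing set in a $b$-block has at most $D(b)$ members, because its members differ on the flipped bits of weight below $b$.
- **(B)** An increasing set in a $b$-block, with members in distinct $h$-blocks, has at most $bD(h)/(hD(b))$ members, because its members differ on the unflipped bits of weight in $[h,b)$.

*From revenue to counting.* Fix any prices. Define $q_s$ by $K^{q_s-1/2}<p_s\le K^{q_s+1/2}$, with $q_s=-\infty$ on free days and $q_s=+\infty$ on closed days. Call $(t,k)$ a *hit* if

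$$\min\{q_s:t-k<s\le t\}=\pi(t).$$

Suppose that a unit of day $t$, with value $v$, is bought on day $s$ for more than $K^{-1/2}v$. Since $p_s\le v$, we have $q_s=\pi(t)$. There are two cases.

In the first, $\pi(t)$ is the minimum of $q$ over all days up to $t$. The days $t$ with this property form a decreasing set, so there are at most $D(T)$ of them.

In the second, there is a last day $s'\le t$ with $q_{s'}<\pi(t)$. Then $s'<s$, since otherwise $s'$ would be both cheaper and fresher. Comparing the two days gives

$$p_s\le K^{-1/2}v+v\sum_{k=t-s+1}^{t-s'}\mu(k),$$

and $(t,k)$ is a hit for every $k$ in this sum. Without advance sales, all these $k$ are below $T$.

Let $N_k$ be the number of hits $(t,k)$. Without advance sales we obtain

$$\frac{\text{revenue}}{M}\le K^{-1/2}+\frac{D(T)}T+\frac1T\sum_k\nu(k)N_k .\tag{5}$$

Advance sales add at most $\sum_{k\ge T}\mu(k)$ to the right side.

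Fix a part $j$. For $y>0$, the *slice* $V(y)$ is the set of ages in that part with $\mu(k)>y$. The nonempty slices are nested intervals containing $k_j$. Write $w=|V(y)|$ and $N(V)=\sum_{k\in V}N_k$. The part contributes $\int N(V(y))\,dy$ to the sum in (5). For every set $S$ of ages,

$$\int|V(y)\cap S|\,dy\le\nu(S).\tag{6}$$

For a nonempty slice, let $h$ be the power of two with $w/2<h\le w$. The *start* of a hit $(t,k)$ is $s=t-k+1$.

*Wide slices, $w>k_j/2$.* Here $V\subseteq[1,3w]$. For hits with a given start $s$, the days $t$ form a decreasing set inside $[s,s+3w)$. This interval meets at most seven $h$-blocks, and there are at most $2T$ starts. By (A), $N(V)\le14\,T\,D(w)$.

For each $i$, put $L=\max\{L_i,k_j\}$. A wide slice satisfies

$$\min\{1,w/L_i\}\le\frac{2\min\{w,L\}}{L}\le\frac{2\,|V\cap[1,2L]|}{L}.$$

By (6) and (2), the integral of $D_i\min\{1,w/L_i\}$ over wide slices is at most $4\Lambda$. Summing over $i$, the wide slices contribute at most $56(\kappa+1)\Lambda T$.

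*Narrow slices, $1\le w\le k_j/2$.* Let $b$ be the largest power of two that is at most $k_j/2$. Then $h\le b\le L_j\le8b$. Every age in $V$ exceeds $b$, and $V\subseteq I=[1,\min\{L_j,T-1\}]$.

Consider hits $(t,k)$ with $k\in V$ and with $t$ in the $b$-block beginning at $t_0$. Their starts satisfy $s<t_0$, so the minimum defining a hit is attained in $[t_0,t]$ or in $[s,t_0)$.

If it is attained in $[t_0,t]$, the days $t$ form a decreasing set. By (A) there are at most $wD(b)$ such hits.

Otherwise $\pi(t)=\min\{q_u:s\le u<t_0\}$. Then $s$ determines $t$, and $\pi(t)$ is non-decreasing in $s$. Take two such hits whose starts $s<s'$ are congruent modulo $2w$. Their days satisfy $t'-t\ge2w-(w-1)>h$. So each residue class gives an increasing set with members in distinct $h$-blocks. By (B), the $2w$ classes contain at most $4bD(w)/D(b)$ hits in total.

Sum over the $T/b$ blocks. Using $D(b)/b\le8D(L_j)/L_j$ and $D(b)\ge D(L_j)/8\ge G(L_j)/16$, we get

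$$\frac{N(V)}T\le\frac{8wD(L_j)}{L_j}+\frac{64\,D(w)}{G(L_j)} .$$

The first term integrates to at most $8\Lambda$, by (6) and (4). For the second, we claim that for each $i$,

$$\frac{D_i}{L_i}\int_{\text{narrow}}\min\{w,L_i\}\,dy\le\Lambda G(L_j).$$

If $L_i\ge L_j$, the left side is at most $D_i\,\nu([1,L_i])/L_i\le\Lambda$. If $L_i<L_j$, use the fact that the narrow slices are nested intervals in $I$. There is a window $W\subseteq I$ of length $L_i$ that contains, or is contained in, each of them. By (6) the left side is at most $D_i\bar\mu(W)$, and (3) proves the claim.

The narrow slices thus contribute at most $(8+64(\kappa+1))\Lambda T$. Each part contributes at most $248\kappa\Lambda T$ altogether. Substituting this and (4) into (5), and letting $K\to\infty$, proves (1). ∎

### 4.3 Private Shelf-Lives

Theorems 5 and 6 also hold in a Bayesian variant with $c=0$. Each unit of demand keeps its full value up to a private shelf-life $S$ and has no value afterwards. The shelf-life is independent of the value, with $\Pr[S\ge k]=r(k)$.

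For the lower bound, post $P_t/2$ in place of $\delta P_t/2$. The unit pays at least this price whenever $S\in W$, which has probability $\mu(W)$. In the last case of Lemma 2 it always pays. So that lemma holds in expectation. For the upper bound, a unit pays more than $K^{-1/2}v$ only if the minimum of $q$ over its usable days is $\pi(t)$, which again gives (5).

With time reversed, this is a model of waiting customers as in [3], with arbitrary time-varying demand and patience independent of value.

## 5 Single-Peaked and Multi-Step Curves

We first bound how much a long ladder can gain.

**Lemma 7.** *With at most $\kappa$ peaks, $\lambda\le4\alpha^{\kappa/(\kappa+1)}\beta^{1/(\kappa+1)}$.*

*Proof.* A window with slope above $4\beta$ and right end $e$ has length below $e/4$, so it lies in $(3e/4,e]$. It also meets one of the at most $\kappa$ maximal intervals on which $\mu>4\beta$.

Two such windows of one ladder cannot meet the same interval. If that interval ends at $b$, the earlier window ends after $3b/4$, while the later one has length below $b/3$. So at most $\kappa$ windows have slope above $4\beta$, and the last window is not among them. All slopes are at most $\alpha$, and $\alpha\ge\beta$, so the bound follows. ∎

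**Corollary 8.** *Suppose that the daily loss has one peak and is largest at age $d$. Then, with absolute constants,*

$$\gamma=\Theta\big(\sqrt{\alpha\beta}\big),\qquad \rho=\Theta\big(\min\{1/d,\sqrt{\alpha\beta}\}\big).$$

*Proof.* Since $\mu$ is non-decreasing up to $d$, the maximum defining $\beta$ is attained at some $k\ge d$. The ladder $\{d\},[1,k]$ has value $\sqrt{\alpha\beta}$, and Lemma 7 gives $\lambda_*\le\lambda\le4\sqrt{\alpha\beta}$.

For $T>d$, either this ladder or the initial ladder $\{d\},[1,T]$ shows that $\lambda_T\ge\sqrt{\alpha\beta}$. For $T\le d$ we have $\lambda_T\ge1/d$. For $T=\lceil d/2\rceil$, every age $k<T$ has $\mu(k)\le1/(d-k+1)\le2/d$, so $\lambda_T\le2/d$. Now apply Theorems 5 and 6. ∎

For example, suppose that a fraction $\delta$ is lost evenly over $w\le d$ days, starting at age $d$. Then $\rho=\Theta(\min\{1/d,\delta/\sqrt{wd}\})$. The case $w=1$ is the fractional model of [1]. Their lower bound $\delta/d$ is unaffected. Taking $\delta=d^{-1/2}$, however, shows that the matching upper bound, stated without proof in their Section 4.1, cannot hold for all parameters.

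We turn to the multi-step question of [1].

**Corollary 9.** *Suppose that the curve has drops $\delta_1,\dots,\delta_m$ at ages $d_1<\dots<d_m$ and is otherwise constant. Put $d_{m+1}=\infty$. Then, up to factors polynomial in $m$,*

$$\rho\asymp\min_{1\le j\le m+1}\ \max\left\{\frac1{d_j},\ \max_{i<j}\sqrt{\frac{\delta_i}{d_j}},\ \max_{i<j}\frac{\delta_i}{\sqrt{d_i}}\right\}.$$

*Proof.* Let $Q_T$ be the largest of $1/T$ and the numbers $\sqrt{\delta_i/T}$ and $\delta_i/\sqrt{d_i}$ for $d_i<T$. The ladders $([1,T])$, $(\{d_i\},[1,T])$ and $(\{d_i\},[1,d_i])$ show that $\lambda_T\ge Q_T$.

For the converse, delete the drops at ages $T$ and above, which does not change $\lambda_T$. Then $\mu([1,h])/\sqrt h\le mQ_T$ for every $h$. This bounds $\beta$, and it bounds $\sqrt{\mu(W_{n-1})\sigma_n}$ for ordinary ladders. For initial ladders the latter is at most $\sqrt m\,Q_T$. Observation 1 gives $\lambda_T\le mQ_T$.

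Finally, $Q_T$ is non-increasing on each range $d_{j-1}<T\le d_j$, where $d_0=0$. So $\inf_TQ_T$ is the displayed expression. ∎

Consider a good that loses a fraction $\delta$ at age $\sqrt d$ and the rest at age $d$. For $1/d\le\delta\le1/\sqrt d$, Corollary 9 gives

$$\rho=\Theta\big(\sqrt{\delta/d}\big).$$

So even with two steps, the guarantee is not within a constant factor of any affine function of the retained fractions.

Gradual decay produces further exponents. Fix $\kappa$, an integer $K\ge4$ and $0<\varepsilon\le K^{-\kappa}$. Let $\mu=\varepsilon$ on the windows $J_i=(K^i-K^{i-1},K^i]$ for $i=1,\dots,\kappa$, and let $\mu=0$ elsewhere. Then $\alpha=\varepsilon$ and $\varepsilon/K\le\beta\le4\varepsilon/K$.

The ladder $J_1,\dots,J_\kappa,[1,K^\kappa]$ has value at least $\varepsilon K^{-1/(\kappa+1)}$. It is a $T$-ladder for $T>K^\kappa$, while $\lambda_T\ge1/T\ge\varepsilon$ for smaller $T$. With Lemma 7, both guarantees are

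$$\Theta_\kappa\big(\alpha^{\kappa/(\kappa+1)}\beta^{1/(\kappa+1)}\big).$$

A ladder with at most $\kappa$ windows has value at most $\alpha(\beta/\alpha)^{1/\kappa}$, which is smaller by an unbounded factor as $K\to\infty$. Hence no fixed bound on the length of ladders would suffice.

## 6 Curves with Many Peaks

With many peaks close together, the seller can sell to different groups of days at different lead times. This can beat every ladder.

**Theorem 10.** *For infinitely many $\kappa$ there is a curve with at most $\kappa$ peaks and $\lambda>0$ such that $\gamma\ge\rho=\Omega(\kappa^{1/16}\lambda)$.*

*Proof.* Take an integer $g\ge2$, and put $R=g^8$, $\chi=g^6$ and $\varepsilon=R^{-6}$. Let $\mu$ be zero except as follows:

- $\mu=\varepsilon$ on $[1,R^3]$;
- $\mu=\varepsilon R$ on the multiples of $R^2$ in $(R^4,4R^4]$;
- $\mu=\varepsilon R$ on $J=(R^5-R^3,R^5]$.

There are at most $\kappa=3g^{16}+2$ peaks.

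*Ladders.* A window ending by age $R^4$ has slope at most $\varepsilon$. The first window of a ladder that ends later has slope at most $\varepsilon R$. Subsequent windows have length above $R^4$, and so slope at most $2\varepsilon$. A last window ending after $R^4$ has slope at most $4\varepsilon/R$. Multiplying these bounds gives $\lambda\le2\varepsilon$.

*Reduction to batches.* We show that $\rho=\Omega(\varepsilon g)$. For the days $t\le R^5$, open just one of them, chosen uniformly, at price $P_t/2$. This collects an expected share $\varepsilon R/2$. For later days we use lead times below $R^5$ and yields at least $R^{-5}$. By Lemma 3 with $H=2R^{10}$, we may assume the storage condition of Lemma 2.

We split these later days into families of batches. A family has at most $n$ batches in each block of a given size, all of yield at least $\delta$. Zones may now include up to three preceding blocks. Call $n/\delta$ the load of the family. Choosing a residue class of blocks modulo 4, and one batch in each such block, collects an expected share $\delta/(8n)$. We mix the families with probabilities proportional to their loads. It then suffices to achieve total load $10/(\varepsilon g)$.

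Call blocks of sizes $R^3$, $R^4$ and $R^5$ small, medium and large.

*First family.* In each small block, remove decreasing sets of size $g$ for as long as possible. With window $[1,R^3]$, these have load at most $1/(\varepsilon g)$. The rest of the block splits into at most $g$ increasing sets, which we call *runs*. We thus obtain $g$ *layers*, each with at most one run per small block. We will cover each layer with load $9/(\varepsilon g^2)$.

*Second family.* Fix a layer and a large block. A *transversal* is a set with at most one day from each small block.

In each medium block, list the remaining days of the layer in price order. Cut the list greedily into *segments*, completing a segment as soon as it meets $\chi$ runs. Call the medium block *tangled* if it has at least $R^2$ complete segments. A tangled block has $R$ successive *bundles*, each made of $R$ consecutive complete segments.

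Each bundle contains an increasing and a decreasing transversal of size at least $\chi/2$. Indeed, the $R\times R$ incidence matrix of its segments and the small blocks has $R\chi$ ones. Some diagonal and some antidiagonal each contain at least $\chi/2$ of them.

Suppose that $b\ge1$ medium blocks are tangled, so $b\le R$. Choose one bundle from each as follows. At step $u$, among the blocks not yet used, take the $u$-th bundle that ends lowest in price order. The chosen bundles occupy disjoint ranges of the price order. By the Erdős–Szekeres theorem, at least $\sqrt b$ of them are monotone in time. Joining their transversals gives a monotone transversal of size at least $\chi\sqrt b/2$. Remove it, recompute the segments, and repeat.

Let $N\le bR^4$ be the number of days remaining in tangled blocks. Untangled blocks are never altered, so each step lowers $N$ by at least $\chi\sqrt N/(2R^2)$. It therefore lowers $\sqrt N$ by at least $\chi/(4R^2)$. Initially $N\le R^5$, so there are at most $4R^4/g^2$ steps.

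A decreasing transversal is a batch with window $[1,R^5]$. An increasing one splits, by taking alternate members, into two batches with window $J$. All yields are at least $\varepsilon R^4$, so the load is at most $8/(\varepsilon g^2)$.

*Third family.* Each medium block now has at most $R^2$ segments, each meeting at most $\chi$ runs. Call the intersection of a segment and a run a *piece*. Split the block's remaining days into $\chi$ sets, each with at most one piece per segment. We serve each set as a new kind of batch, whose zone is its medium block and the three before it.

The pieces of a set are increasing and have disjoint time spans. Take them in price order, and shift each one back by $k-1$ days, where $k$ is a multiple of $R^2$ chosen for that piece. Start the first shifted piece in the first $R^2$ days of the zone. Start each subsequent piece between 1 and $R^2$ days after the previous one ends.

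The shifted pieces fit in the first $R^4+R^2\cdot R^2=2R^4$ days of the zone. Hence each $k$ lies in $(R^4,4R^4]$ and has $\mu(k)=\varepsilon R$. Post $\varepsilon RP_t/2$ on the shifted copy of each day $t$, and close the rest of the zone. These prices are non-decreasing in time, so Lemma 2 applies with $W=\{k\}$. The load is $\chi/(\varepsilon R)=1/(\varepsilon g^2)$.

The total load is at most $1/(\varepsilon g)+g\cdot9/(\varepsilon g^2)=10/(\varepsilon g)$, as required. ∎

## 7 Conclusion and Future Directions

For decay curves with a bounded number of peaks, we have determined the seller's revenue guarantee up to constant factors. It is a geometric mean of rates of decay at different ages, so losses at those ages combine multiplicatively. The prices that achieve it can require buyers to purchase well before they consume.

For curves with many peaks, our lower bounds still hold, but Theorem 10 shows that they can be far from the truth. We have no characterization there. The best factor in Theorem 6 lies between order $\kappa^{1/16}$ and order $\kappa^2$, and we have not optimized any constants.

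Our seller also knows future demand and can commit to prices. It would be interesting to learn how much of the gain from long ladders survives when she learns demand day by day, or when she can revise her prices.
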